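\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,times}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Q}{\mathcal{Q}_n}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eb}{\bm{\beta}}
\newcommand{\hb}{\widehat{\bm{\beta}}}
\newcommand{\tb}{\widetilde{\bm{\beta}}}
\newcommand{\ed}{\bm{\delta}}
\newcommand{\hd}{\widehat{\bm{\delta}}}
\newcommand{\eU}{\bm{\Upsilon}}
\newcommand{\eu}{\mathbf{u}}
\newcommand{\es}{\mathbf{s}}
\newcommand{\ex}{\mathbf{x}}
\newcommand{\ho}{\widehat{\omega}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator*{\argmin}{arg\,min}
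\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{A short proof of the oracle properties of the adaptive group LASSO
$L_q$-estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a linear model with a growing number of groups of explanatory
variables, estimated by an asymmetric $L_q$ loss with an adaptive group LASSO
penalty. The oracle properties of this estimator, sparsity and asymptotic
normality, were stated by Alcaraz and Ciuperca. We give one short proof for all
$q>1$ and for $O(n^c)$ parameters, $0\le c<1/2$. Sparsity follows, under the
original assumptions, from a single maximal inequality and convexity. Normality
follows from an inequality which bounds the largest mean squared error of a
contrast by a small multiple of itself plus the expected terms. The original
normality statement is not always true. For $q\ge2$, which includes expectiles,
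we prove it in exactly the cases where it holds. For $1<q<2$ the same is done
under a bound on the number of relevant variables, whose exponent is sharp.
Counterexamples show that the original statements for $c\ge1/2$ are false.
\end{abstract}

\noindent\textbf{Keywords}: expectile, $L_q$-quantile, adaptive group LASSO,
oracle properties, convexity.

\section{Introduction}

When the explanatory variables of a regression come in many groups, one wants to
find the relevant groups and to estimate their coefficients in a single step. An
estimator has the oracle properties if it selects the right groups with
probability tending to one and has the normal limit it would have if these groups
were known. The adaptive LASSO of \citet{Zou} achieves this for least squares
with ungrouped variables. Its grouped version is due to \citet{WL} for a fixed
number of groups and to \citet{ZX} for a growing number.

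For asymmetric errors other losses are preferred. The quantile loss with grouped
variables is treated by \citet{C19}. With ungrouped variables, \citet{Liao} and
\citet{C21} study the expectile loss and \citet{Hu} the asymmetric $L_q$ loss,
for which \citet{Ata} give a distributed version in fixed dimension.
\citet{AC}, abbreviated AC below, state the oracle properties for the $L_q$ loss
with $p=O(n^c)$ groups. They consider four cases separately (expectile with fixed
or growing $p$, general $q$ with $c<1/2$ or $c\ge1/2$), and in each case they
expand the random criterion to second order to get the rate, the sparsity and the
limit law. We know of no simpler proof in growing dimension.

The present paper treats all cases with $c<1/2$ together, using two observations.
First, let $e_n$ be the expected rate. The empirical loss varies by $O_\PP(e_n^2)$
on a ball with radius of order $e_n$. Being convex, it has gradient $O_\PP(e_n)$
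on the ball of half that radius, which is too small to balance the penalty of an
irrelevant group. This is the whole proof of sparsity. Second, the nonlinear
remainder in a contrast of the estimator is controlled by the errors of the
fitted values, and these are themselves contrasts. The largest mean squared error
of a contrast therefore bounds itself, and normality follows. No empirical
Hessian appears, and only a deterministic function of one variable is expanded.

The statements of AC cannot all be proved, because some are false. With the
numbering of their arXiv version of March 2022, the situation is as follows.
\begin{itemize}
\item Sparsity for $c<1/2$ (their Theorems 3.2, 3.4, 4.2), the Euclidean rates
(Lemma 3.1, Theorem 3.3) and normality for fixed $p$ (Theorem 3.1) are proved
here in full.
\item Normality for growing $p$ (Theorems 3.5, 4.3) omits a bias due to the
penalty. We prove that it holds if and only if this bias vanishes. For $q<2$ we
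assume that there are $O(n^{1-1/q})$ relevant variables, and we show that the
statement fails for every larger exponent.
\item The $L_1$ rates and the statements for $c\ge1/2$ (Lemma 4.1, Theorems 4.1,
4.4, 4.5) fail already for least squares. We prove their Theorem 4.1 in Euclidean
norm. For $1/2\le c<1$ we give corrected rates and sparsity for the expectile
loss only.
\end{itemize}

The tools are classical. Localizing a minimizer by convexity is as in
\citet{Pol}, and its combination with the contraction inequality is as in
\citet{vdG} and \citet{FFB}. The last paper also displays the penalty bias, for
the quantile loss. Passing from a convex criterion to its gradient is used in
fixed dimension by \citet{BRW}, and excluding a variable through the stationarity
equation is the argument of \citet{Zou}. Contrasts of $M$-estimators in growing
dimension, and the bias caused by the dimension, are studied for smooth scores by
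\citet{Hub}, \citet{Por} and \citet{Mam}. \citet{Man} obtain normality for a
robustified expectile estimator with a random design of dimension $o(n^{1/2})$.
We have not met our second observation in this form in earlier work.

Section \ref{S2} sets out the model. The results are stated in Section \ref{S3}
and the counterexamples in Section \ref{S4}. Section \ref{S5} contains the proofs.

\section{Model and notations}\label{S2}

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ and $\|\cdot\|_\infty$
for the $L_1$ and $L_\infty$ norms, and $x_+=\max(x,0)$. The letter $C$ denotes a
positive constant which is independent of $n$ and may change between lines.
Limits are for $n\to\infty$ unless otherwise stated. The model is
\[
Y_i=\X_i^\top\eb^0+\varepsilon_i,\qquad i=1,\dots,n,
\]
with deterministic $\X_i\in\R^r$. A vector $\eb\in\R^r$ is divided into $p$
groups $\eb_1,\dots,\eb_p$. The set of relevant groups is
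$\A\equiv\{j;\ \eb^0_j\ne\bm0\}$. It contains $p^0\ge1$ groups and $r^0$
variables, and the subscript $\A$ denotes restriction to these variables. Put
\[
h_0\equiv\min_{j\in\A}\|\eb_j^0\|,\qquad
\eU_n\equiv\frac1n\sum_{i=1}^n\X_i\X_i^\top,\qquad
e_n\equiv(r/n)^{1/2},\qquad \bar e_n\equiv(r^0/n)^{1/2}.
\]
The design, the groups and $\eb^0$ may depend on $n$. For fixed $\tau\in(0,1)$
and $q>1$, the loss and its derivatives are
\[
\rho(x)\equiv|\tau-\ind_{x<0}|\,|x|^q,\qquad g\equiv\rho',\qquad
h(x)\equiv\rho''(x)\quad(x\ne0).
\]
The expectile loss corresponds to $q=2$. Our $g$ has the opposite sign to that of
AC.

\section{Adaptive group LASSO $L_q$-estimator}\label{S3}

Let $\tb_n$ minimize $\sum_i\rho(Y_i-\X_i^\top\eb)$. Given $\gamma>0$ and
$\lambda_n>0$, set $\ho_{n;j}\equiv\|\tb_{n;j}\|^{-\gamma}$ and
\[
\Q(\eb)\equiv\frac1n\sum_{i=1}^n\rho(Y_i-\X_i^\top\eb)
+\lambda_n\sum_{j=1}^p\ho_{n;j}\|\eb_j\|,\qquad
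\hb_n\equiv\argmin_{\eb\in\R^r}\Q(\eb),
\]
with the convention $\infty\cdot0=0$. The selected groups form the set
$\widehat\A_n\equiv\{j;\ \hb_{n;j}\ne\bm0\}$. The assumptions are those of AC.
\begin{description}
\item[(A1)] The $\varepsilon_i$ are independent copies of a variable
$\varepsilon$ with $\E g(\varepsilon)=0$ and $\E|\varepsilon|^{2q}<\infty$. Near
zero, $\varepsilon$ has a continuous positive density $f$.
\item[(A2)] $\max_i\|\X_i\|_\infty\le C_0$ for a constant $C_0$.
\item[(A3)] The eigenvalues of $\eU_n$ lie in a fixed interval
$[m_0,M_0]\subset(0,\infty)$.
\end{description}
By (A1), $\sigma^2\equiv\E g(\varepsilon)^2$ and $\mu\equiv\E h(\varepsilon)$ are
finite and positive. By (A3), both criteria are coercive and strictly convex, so
the two estimators exist and are unique.

\subsection{Case $p=O(n^c)$, $c\in[0,1/2)$}\label{S31}

This case includes fixed $p$, for which $c=\alpha=0$ below.
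\begin{description}
\item[(A4)] $r=O(n^c)$ with $0\le c<1/2$.
\item[(A5)] $h_0\ge Kn^\alpha$ for some $K>0$ and $\alpha>(c-1)/2$.
\end{description}
AC write (A4) for $p$ and take $r=O(p)$ implicitly, as in their relation (8).
Then $e_n$ is of order $(p/n)^{1/2}$. We need no bound on the individual group
sizes. For general $q$, AC consider only $\alpha=0$. Their conditions on the
tuning parameter are
\begin{equation}\label{tun}
\text{(a)}\quad\lambda_nn^{1/2-\alpha\gamma}\to0,\qquad\qquad
\text{(b)}\quad\lambda_nn^{(1-c)(1+\gamma)/2}\to\infty.
\end{equation}
We begin with the convergence rates and the sparsity.

\begin{theorem}\label{Trate}
Under (A1)--(A4), $\|\tb_n-\eb^0\|=O_\PP(e_n)$. If (A5) and (\ref{tun})(a) also
hold, then $\|\hb_n-\eb^0\|=O_\PP(e_n)$.
\end{theorem}

\begin{theorem}\label{Tsp}
Under (A1)--(A5) and (\ref{tun}), $\PP[\widehat\A_n=\A]\to1$.
\end{theorem}

To state the second oracle property, define the vector $\es\in\R^{r^0}$ by
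$\es_j\equiv\eb_j^0/\|\eb_j^0\|^{1+\gamma}$ for $j\in\A$, and let
\[
\Lambda_n\equiv n^{1/2}\lambda_n\|\es\|
=n^{1/2}\lambda_n\Big(\sum_{j\in\A}\|\eb_j^0\|^{-2\gamma}\Big)^{1/2}.
\]

\begin{theorem}\label{Tan}
Assume (A1)--(A5) and (\ref{tun}). If $q<2$, assume also $r^0=O(n^{1-1/q})$.

(i) For every sequence of deterministic unit vectors $\eu\in\R^{r^0}$,
\[
\mu\,n^{1/2}\eu^\top(\hb_n-\eb^0)_\A
=\eu^\top\eU_{n,\A}^{-1}\Big(n^{-1/2}\sum_{i=1}^ng(\varepsilon_i)\X_{i,\A}
-n^{1/2}\lambda_n\es\Big)+o_\PP(1+\Lambda_n).
\]

(ii) The convergence
\begin{equation}\label{clt}
n^{1/2}(\eu^\top\eU_{n,\A}^{-1}\eu)^{-1/2}\eu^\top(\hb_n-\eb^0)_\A
\overset{\mathcal L}{\longrightarrow}\mathcal N(0,\sigma^2\mu^{-2})
\end{equation}
holds for all such sequences if and only if $\Lambda_n\to0$.
\end{theorem}

\begin{remark}
(i) For $q\ge2$ there is no assumption beyond those of AC, so Theorem \ref{Tan}
proves their normality statement whenever it is true.

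(ii) We have $\Lambda_n\le C(p^0)^{1/2}\lambda_nn^{1/2-\alpha\gamma}$. Hence
$\Lambda_n\to0$ if $p^0$ is bounded, and also if
$\lambda_nn^{(1+c)/2-\alpha\gamma}\to0$. The latter is the condition of
\citet{ZX} which AC weaken to (\ref{tun})(a).

(iii) If $r^0$ is bounded, (\ref{clt}) holds for every $q>1$ under (A1)--(A5) and
(\ref{tun}) alone. For a fixed model with $\eU_n\to\eU$, the Cram\'er--Wold
device gives $n^{1/2}(\hb_n-\eb^0)_\A\overset{\mathcal L}{\longrightarrow}
\mathcal N(\bm0,\sigma^2\mu^{-2}\eU_\A^{-1})$.
\end{remark}

\subsection{Case $p=O(n^c)$, $c\in[1/2,1]$}\label{S32}

Here AC suppose $h_0\ge K>0$ and use sequences $a_n,b_n\to0$ with
\begin{equation}\label{ab}
n^{1/2}a_n\to\infty,\quad n^{1/2}b_n\to\infty,\quad
\lambda_n(p^0)^{1/2}/b_n\to0,\quad\lambda_na_n^{-\gamma}/b_n\to\infty.
\end{equation}
They assert that $a_n$ and $b_n$ are $L_1$ rates for $\tb_n$ and $\hb_n$, and
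that both oracle properties hold. Subsection \ref{S41} refutes these assertions.
For expectiles, the rates and the sparsity can be repaired as follows.

\begin{proposition}\label{Pexp}
Let $q=2$. Assume (A1)--(A3), $h_0\ge K>0$, and the last two conditions of
(\ref{ab}) with $a_n=e_n\le b_n\to0$. Then $\|\tb_n-\eb^0\|=O_\PP(a_n)$,
$\|\hb_n-\eb^0\|=O_\PP(b_n)$ and $\PP[\widehat\A_n=\A]\to1$.
\end{proposition}

\section{Counterexamples}\label{S4}

Nothing in this section is used to prove the results above. It is enough to give
examples along a subsequence of sample sizes. Let $p$ be a power of two and let
$\mathbf H$ be the Sylvester--Hadamard matrix of order $p$. Its entries are
$\pm1$, its first column consists of ones, and
$\mathbf H^\top\mathbf H=p\mathbf I$. The design repeats each row of $\mathbf H$
exactly $N$ times, and all groups have size one. Thus $n=pN$, $r=p$,
$\eU_n=\mathbf I$, and (A2), (A3) hold.

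\subsection{Least squares}\label{S41}

Take $q=2$, $\tau=1/2$, $\gamma=1$ and $\varepsilon\sim\mathcal N(0,1)$. Then
$\sigma=\mu=1$ and, with independent standard normal variables $G_j$,
\[
\widetilde\beta_{n;j}=\beta^0_j+n^{-1/2}G_j,\qquad
\widehat\beta_{n;j}=\widetilde\beta_{n;j}
\big(1-\lambda_n/\widetilde\beta_{n;j}^{\,2}\big)_+ .
\]

\noindent\textbf{Penalty bias.} Let $n=p^4$, $\eb^0=(1,\dots,1)$ and
$\lambda_n=n^{-5/8}$. Then (A1)--(A5) and (\ref{tun}) hold with $c=1/4$,
$\alpha=0$, and $\Lambda_n=1$. For $\eu=p^{-1/2}(1,\dots,1)$, the left side of
(\ref{clt}) tends to $\mathcal N(-1,1)$. This contradicts Theorems 3.5 and 4.3
of AC.

\smallskip\noindent\textbf{$L_1$ rates.} If $p\to\infty$, then
$\|\tb_n-\eb^0\|_1=n^{-1/2}\sum_j|G_j|$ has exact order $pn^{-1/2}$. So does
$\|\hb_n-\eb^0\|_1$ when $\eb^0=(1,\dots,1)$ and $\lambda_n=1/n$. This order is
not $O(e_n)$, and it does not tend to zero when $p\ge n^{1/2}$. This contradicts
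their Theorem 4.1, Lemma 4.1 and Theorem 4.4.

\smallskip\noindent\textbf{Oracle properties under (\ref{ab}).} Let
$\eb^0=(1,0,\dots,0)$. The choice $\lambda_n=n^{-1/3}$, $a_n=b_n=n^{-1/4}$
satisfies (\ref{ab}), but $n^{1/2}(\widehat\beta_{n;1}-1)\to-\infty$ in
probability. This happens for any $p$, even for bounded $p$, where $a_n$ is a
valid $L_1$ rate. Next let $n=p^2$, $\lambda_n=n^{-1}(\log n)^{1/2}$ and
$a_n=b_n=n^{-1/2}(\log n)^{1/8}$. Again (\ref{ab}) holds. An index $j>1$ is
selected when $G_j^2>(\log n)^{1/2}$, so $\PP[\widehat\A_n=\A]\to0$. Hence both
parts of their Theorem 4.5 fail.

\subsection{Case $1<q<2$}

The exponent $1-1/q$ in Theorem \ref{Tan} cannot be increased, even when the
penalty bias is negligible.

\begin{proposition}\label{Psharp}
Let $1<q<2$ and $1-1/q<c<1/2$. There is a model satisfying (A1)--(A5) with
$\alpha=0$, (\ref{tun}) and $\Lambda_n\to0$, in which $1\in\A$ and
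$n^{1/2}(\widehat\beta_{n;1}-\beta^0_1)\to-\infty$ in probability along a
subsequence.
\end{proposition}

\section{Proofs}\label{S5}

\subsection{Proofs of Subsection \ref{S31}}

We need one lemma for expectations and one for fluctuations.

\begin{lemma}\label{Lmean}
Assume (A1) and let $D(t)\equiv\E g(\varepsilon-t)+\mu t$. As $t\to0$, we have
$D(t)=O(t^2)$ if $q\ge2$, and $D(t)=o(|t|^q)$ if $q<2$. Consequently,
$\E[\rho(\varepsilon-t)-\rho(\varepsilon)]=\mu t^2/2+o(t^2)$.
\end{lemma}

\begin{proof}
We have $D(t)=\E J(\varepsilon,t)$ with $J(x,t)\equiv g(x-t)-g(x)+th(x)$. For
$|x|>2|t|$, Taylor's formula gives $|J|\le Ct^2|x|^{q-3}$, and $J=0$ if $q=2$.
For $0<|x|\le2|t|$, we have $|J|\le C(|t|^{q-1}+|t||x|^{q-2})$. Since $f$ is
bounded near zero, integration settles the case $q\ge2$.

For $q<2$, the same bounds give $\int_\R|J(x,t)|\,dx\le C|t|^q$. Fix a small
$a>0$. The event $|\varepsilon|>a$ contributes $O(t^2)$ to $D(t)$, and
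$\int_{-a}^aJ(x,t)\,dx=[\rho(x-t)-\rho(x)+tg(x)]_{-a}^a=O(t^2)$. Therefore
$|D(t)|\le C|t|^q\sup_{|x|\le a}|f(x)-f(0)|+O(t^2)$, with $C$ independent of $a$.
Divide by $|t|^q$, and let $t\to0$ and then $a\to0$. The last assertion follows
by integrating in $t$.
\end{proof}

Given vectors $\ex_1,\dots,\ex_n$ and real functions $\varphi_1,\dots,\varphi_n$,
define the centered process
\[
Z[\varphi_i](\ed)\equiv\frac1n\sum_{i=1}^n\big(U_i(\ed)-\E U_i(\ed)\big),\qquad
U_i(\ed)\equiv\varphi_i(\varepsilon_i-\ex_i^\top\ed)-\varphi_i(\varepsilon_i).
\]

\begin{lemma}\label{Lcon}
Let $\mathcal B$ be a Euclidean ball centered at $\bm0$ on which
$\max_i|\ex_i^\top\ed|\le T$. If $\varphi_i$ is Lipschitz on
$[\varepsilon_i-T,\varepsilon_i+T]$ with constant $\ell_i=\ell_i(\varepsilon_i)$,
then
\[
\E\sup_{\mathcal B}Z[\varphi_i]^2\le\frac{16\,T^2}{n^2}\sum_{i=1}^n\E\ell_i^2 .
\]
\end{lemma}

\begin{proof}
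Let $\eta_i$ be independent symmetric signs, independent of the errors. We use
two textbook inequalities. For independent processes $U_i$, symmetrization gives
$\E\sup|\sum_i(U_i-\E U_i)|^2\le4\E\sup|\sum_i\eta_iU_i|^2$
\citep[Lemma 2.3.6]{VW}. For a bounded set $S\subset\R^n$ and $1$-Lipschitz
functions $\chi_i$ with $\chi_i(0)=0$, contraction gives
$\E\sup_{y\in S}|\sum_i\eta_i\chi_i(y_i)|^2\le
4\E\sup_{y\in S}|\sum_i\eta_iy_i|^2$ \citep[Theorem 4.12]{LT}. Given the errors,
$U_i(\ed)$ is such a function of $y_i=\ell_i\ex_i^\top\ed$ on $\mathcal B$. If
$b$ is the radius of $\mathcal B$, the left side is thus at most
$16b^2n^{-2}\E\|\sum_i\eta_i\ell_i\ex_i\|^2
=16n^{-2}\sum_ib^2\|\ex_i\|^2\E\ell_i^2$. Finally, $b\|\ex_i\|\le T$.
\end{proof}

Assumptions (A4), (A5), (\ref{tun})(a) and (\ref{tun})(b) give, in turn,
\begin{equation}\label{four}
rn^{-1/2}\to0,\qquad e_n/h_0\to0,\qquad n^{1/2}\lambda_nh_0^{-\gamma}\to0,\qquad
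\lambda_ne_n^{-1-\gamma}\to\infty,
\end{equation}
and they are used only in this form. Below, $B\ge1$ is fixed and $n$ is large,
depending on $B$. The constant $C$ may depend on $B$, whereas $C_1$ does not.

\begin{proof}[\textbf{Proof of Theorems \ref{Trate} and \ref{Tsp}}]
Consider the convex differentiable function
\[
L(\ed)\equiv\frac1n\sum_{i=1}^n
\big(\rho(\varepsilon_i-\X_i^\top\ed)-\rho(\varepsilon_i)\big).
\]
On the ball $\mathcal B=\{\|\ed\|\le2Be_n\}$ we have
$|\X_i^\top\ed|\le T\equiv2C_0Brn^{-1/2}\to0$. By Lemma \ref{Lmean} and (A3),
$\kappa\|\ed\|^2\le\E L(\ed)\le\mu M_0\|\ed\|^2$ on $\mathcal B$, where
$\kappa\equiv\mu m_0/4$. Apply Lemma \ref{Lcon} with $\varphi_i=\rho$ and
$\ell_i=q(1+|\varepsilon_i|)^{q-1}$. Since $T^2/n=4C_0^2B^2e_n^4$, Markov's
inequality shows that the event
\[
\mathcal E\equiv\big\{\sup\nolimits_{\mathcal B}|L-\E L|\le\kappa B^2e_n^2/2\big\}
\]
has probability at least $1-C_1/B^2$. The rest of the proof is deterministic and
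takes place on $\mathcal E$. There,
\begin{equation}\label{key}
L(\ed)\ge\kappa B^2e_n^2/2\quad\text{if }\|\ed\|=Be_n,\qquad\quad
\|\nabla L(\ed)\|\le Ce_n\quad\text{if }\|\ed\|\le Be_n .
\end{equation}
The second bound follows from convexity: for every unit vector $\eu$, we have
$Be_n\,\eu^\top\nabla L(\ed)\le L(\ed+Be_n\eu)-L(\ed)\le Ce_n^2$.

A convex function which is strictly larger on a sphere than at its center is
minimized inside the sphere. Since $L(\bm0)=0$, we get $\|\tb_n-\eb^0\|\le Be_n$.
Hence $\ho_{n;j}\le(h_0/2)^{-\gamma}$ for $j\in\A$, and
$\ho_{n;j}\ge(Be_n)^{-\gamma}$ for $j\notin\A$. Dropping the penalty of the
irrelevant groups and using (\ref{four}), we obtain
\begin{equation}\label{pen}
\Q(\eb^0+\ed)-\Q(\eb^0)\ge L(\ed)-\lambda_n(h_0/2)^{-\gamma}(p^0)^{1/2}\|\ed\|
= L(\ed)-o(\bar e_n)\|\ed\| .
\end{equation}
By (\ref{key}) this is positive for $\|\ed\|=Be_n$. So
$\|\hb_n-\eb^0\|\le Be_n<h_0$, and $\A\subseteq\widehat\A_n$. If some $j\notin\A$
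had $\hb_{n;j}\ne\bm0$, stationarity in the $j$th group would give
\[
\lambda_n(Be_n)^{-\gamma}\le\lambda_n\ho_{n;j}
=\|\nabla_jL(\hb_n-\eb^0)\|\le Ce_n,
\]
contrary to (\ref{four}). Thus $\widehat\A_n=\A$ on $\mathcal E$. Both theorems
follow because $B$ is arbitrary.
\end{proof}

For the normality, put $\ex_i\equiv\X_{i,\A}$, $\eU\equiv\eU_{n,\A}$,
$\mathcal B\equiv\{\ed\in\R^{r^0};\ \|\ed\|\le B\bar e_n\}$ and
$T\equiv C_0Br^0n^{-1/2}\to0$. For $q<2$, the additional assumption reads
$n\bar e_n^{\,2q}=O(1)$. We apply Lemma \ref{Lcon} a second time, now to $g$.

\begin{lemma}\label{Lg}
Under the assumptions of Theorem \ref{Tan},
$\E\sup_{\mathcal B}Z[v_ig]^2=o(1/n)$, uniformly over real numbers $v_i$ with
$n^{-1}\sum_iv_i^2\le1/m_0$.
\end{lemma}

\begin{proof}
If $q\ge2$, take $\ell_i=C|v_i|(1+|\varepsilon_i|)^{q-2}$ in Lemma \ref{Lcon} and
use $T\to0$.

If $q<2$, fix $\xi>0$ and put $\theta\equiv\xi\bar e_n$. Let $\bar g$ be obtained
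from $g$ by replacing its graph over $[-\theta,\theta]$ with the chord. Then
$|g-\bar g|\le w$, where $w(x)\equiv q\theta^{q-2}(2\theta-|x|)_+$. Therefore
\[
|Z[v_ig](\ed)|\le|Z[v_i\bar g](\ed)|+Z[\,|v_i|w](\ed)
+\frac2n\sum_{i=1}^n|v_i|\big(w(\varepsilon_i)+\E w(\varepsilon-\ex_i^\top\ed)\big).
\]
Let $\ell$ be the larger of the Lipschitz constants of $\bar g$ and $w$ on
$[\varepsilon-T,\varepsilon+T]$. It is at most $q\theta^{q-2}$, and it stays
bounded as $n\to\infty$ when $\varepsilon\ne0$. By dominated convergence,
$\E\ell^2=o(\theta^{2q-4})$. By Lemma \ref{Lcon}, the suprema of the first two
terms have second moment $o(\bar e_n^{\,4}\theta^{2q-4})=o(1/n)$. Moreover
$w\le C\theta^{q-1}$, and $\E w(\varepsilon-t)\le C\theta^q$ for $|t|\le T$. By
independence, the supremum of the last term has second moment at most
$C\theta^{2q}+C\theta^{2q-2}/n\le(C\xi^{2q}+o(1))/n$, with $C$ independent of
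$\xi$. Let $\xi\to0$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{Tan}}]
\textit{(i)} Let $\F$ be the intersection of $\mathcal E$ with the analogous event
for the design $(\ex_i)$, which also satisfies (A2)--(A4). Then
$\PP[\F]\ge1-2C_1/B^2$. On $\F$ the estimator vanishes outside $\A$. Hence
(\ref{pen}), together with (\ref{key}) for the design $(\ex_i)$, shows that
$\hd\equiv(\hb_n-\eb^0)_\A$ belongs to $\mathcal B$. With
$t_i\equiv\ex_i^\top\hd$, stationarity on $\F$ reads
\begin{equation}\label{kkt}
\frac1n\sum_{i=1}^ng(\varepsilon_i-t_i)\ex_i=\lambda_n\widehat\es,\qquad
\widehat\es_j\equiv\ho_{n;j}\hb_{n;j}/\|\hb_{n;j}\|\quad(j\in\A).
\end{equation}
The mean value theorem gives $\|\widehat\es_j-\es_j\|\le
Ch_0^{-\gamma-1}(\|\tb_{n;j}-\eb_j^0\|+\|\hd_j\|)$. So, by (\ref{four}),
$\lambda_n\|\widehat\es-\es\|\le C\lambda_nh_0^{-\gamma}e_n/h_0=o(n^{-1/2})$
on $\F$.

For a unit vector $\eu$, let $v_i\equiv\eu^\top\eU^{-1}\ex_i$. Then
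$n^{-1}\sum_iv_it_i=\eu^\top\hd$ and
$n^{-1}\sum_iv_i^2=\eu^\top\eU^{-1}\eu\in[1/M_0,1/m_0]$. Multiplying (\ref{kkt})
by $\eu^\top\eU^{-1}$ gives, on $\F$, the exact identity
\begin{equation}\label{id}
\mu\,\eu^\top\hd=\frac1n\sum_{i=1}^nv_ig(\varepsilon_i)
-\lambda_n\eu^\top\eU^{-1}\es+R(\eu),
\end{equation}
where
\[
R(\eu)\equiv Z[v_ig](\hd)-\lambda_n\eu^\top\eU^{-1}(\widehat\es-\es)
+\frac1n\sum_{i=1}^nv_iD(t_i).
\]
The first two terms of $R(\eu)\ind_\F$ have second moment $o(1/n)$, by Lemma
\ref{Lg} and the bound above. For the third, introduce the finite number
\[
V\equiv\sup_{\|\eu\|=1}\E\big[(\eu^\top\hd)^2\ind_\F\big].
\]
By the Cauchy--Schwarz inequality, with $0/0=0$,
\[
\Big(\frac1n\sum_{i=1}^nv_iD(t_i)\Big)^2\le
\Big(\frac1n\sum_{i=1}^nv_i^2t_i^2\Big)
\Big(\frac1n\sum_{i=1}^n\frac{D(t_i)^2}{t_i^2}\Big).
\]
On $\F$ we have $|t_i|\le T$ and $n^{-1}\sum_it_i^2\le C\bar e_n^{\,2}$. By Lemma
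\ref{Lmean}, the second factor is $O(\bar e_n^{\,2})$ if $q\ge2$. If $q<2$, it is
$o(\bar e_n^{\,2q-2})$ by Jensen's inequality. In both cases it has a
deterministic bound $o(1/r^0)$. For the first factor, each $t_i$ is itself a
contrast, so $\E[t_i^2\ind_\F]\le\|\ex_i\|^2V\le C_0^2r^0V$. We conclude that
\begin{equation}\label{self}
\sup_{\|\eu\|=1}\E\big[R(\eu)^2\ind_\F\big]\le o(1)\,(n^{-1}+V).
\end{equation}
Squaring (\ref{id}) and taking expectations on $\F$ now gives
$V\le C(1+\Lambda_n^2)/n+o(1)V$. Hence $V\le C(1+\Lambda_n^2)/n$, and the left
side of (\ref{self}) is $o((1+\Lambda_n^2)/n)$. Claim (i) follows by Markov's
inequality, since $B$ is arbitrary.

\textit{(ii)} We have $\max_iv_i^2/\sum_iv_i^2\le Cr^0/n\to0$. By Lindeberg's
theorem, $(\sum_iv_i^2)^{-1/2}\sum_iv_ig(\varepsilon_i)$ converges in law to
$\mathcal N(0,\sigma^2)$. If $\Lambda_n\to0$, (i) therefore gives (\ref{clt}).
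Otherwise take $\eu=\es/\|\es\|$. The penalty then shifts the left side of
(\ref{clt}) by $-\mu^{-1}\Lambda_n(\eu^\top\eU^{-1}\eu)^{1/2}$, which has a limit
in $[-\infty,0)$ along a subsequence. Along it, by (i), that left side tends to
$-\infty$ or to a normal law with negative mean.
\end{proof}

\subsection{Proof of Subsection \ref{S32}}

\begin{proof}[\textbf{Proof of Proposition \ref{Pexp}}]
Let $S\equiv\|\nabla L(\bm0)\|$, so that $\E S^2\le\sigma^2M_0e_n^2$. For $q=2$ we
have $2\min(\tau,1-\tau)\le h\le2$. Hence, for all $\ed$,
\[
L(\ed)\ge\min(\tau,1-\tau)m_0\|\ed\|^2-S\|\ed\|,\qquad
\|\nabla L(\ed)\|\le S+2M_0\|\ed\|.
\]
The first inequality gives $\|\tb_n-\eb^0\|\le CS=O_\PP(a_n)$. With the inequality
in (\ref{pen}), it also gives
$\|\hb_n-\eb^0\|=O_\PP(a_n+\lambda_n(p^0)^{1/2})=O_\PP(b_n)$. So
$\PP[\A\subseteq\widehat\A_n]\to1$. Selecting some $j\notin\A$ requires
$\lambda_n(CS)^{-\gamma}\le\|\nabla L(\hb_n-\eb^0)\|=O_\PP(b_n)$. By (\ref{ab}),
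the probability of this tends to zero.
\end{proof}

\subsection{Proof of Section \ref{S4}}

\begin{proof}[\textbf{Proof of Proposition \ref{Psharp}}]
Use the design of Section \ref{S4} with $N=\lceil p^{(1-c)/c}\rceil$, so that $p$
and $N$ have orders $n^c$ and $n^{1-c}$. Take $\eb^0=(1,\dots,1)$,
$\lambda_n=1/n$ and $\gamma=3$. Then (A2)--(A5) and (\ref{tun}) hold, and
$\Lambda_n\to0$. Take $\tau=1/2$, so that $g$ is odd. Choose $\nu\in(q,2)$ with
$\nu(1-c)<1$, and let $\varepsilon$ have density proportional to
\[
\big(1+\sign(x)|x|^{\nu-q}\big)\ind_{|x|\le1}+b\,\ind_{-3\le x\le-2},
\]
where $b>0$ is fixed by $\E g(\varepsilon)=0$. Then (A1) holds. The function
$M(t)\equiv\E g(t-\varepsilon)$ vanishes at zero, and its derivative lies between
two positive constants on $[-3,3]$.

For $t>0$ we have $M(t)+M(-t)=\E\Delta(\varepsilon,t)$, where
$\Delta(x,t)\equiv2g(x)-g(x-t)-g(x+t)$. This function is odd in $x$ and
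homogeneous of degree $q-1$ in $(x,t)$. It is positive for $x\ge t$ by concavity
of $x^{q-1}$, and for $0<x<t$ by subadditivity. The even part of the density on
$[-1,1]$ contributes nothing to $\E\Delta(\varepsilon,t)$, and the interval
$[-3,-2]$ contributes $O(t^2)$. Thus, for small $t>0$,
\begin{equation}\label{skew}
M(t)+M(-t)\ge C^{-1}\int_0^t\Delta(x,t)x^{\nu-q}\,dx-O(t^2)\ge C^{-1}t^\nu .
\end{equation}

The unpenalized problem separates over the rows of $\mathbf H$. The coordinates
$\zeta_1,\dots,\zeta_p$ of $\mathbf H(\tb_n-\eb^0)$ are independent copies of the
root $\zeta\in[-3,1]$ of $\sum_{i=1}^Ng(\zeta-\varepsilon_i)=0$, and
$\widetilde\beta_{n;1}-1=p^{-1}\sum_k\zeta_k$. Since $g$ is increasing,
$\{\zeta>t\}=\{\sum_ig(t-\varepsilon_i)<0\}$ and
$\{\zeta<-t\}=\{\sum_ig(-t-\varepsilon_i)>0\}$. Hoeffding's inequality gives
$\PP[|\zeta|>t]\le2\exp(-Nt^2/C)$, and so $\E\zeta^2\le C/N$.

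The density is bounded and $(g^2)'$ is locally integrable, so $g(t-\varepsilon)$
has variance $\sigma^2+O(|t|)$. Put $t_N\equiv N^{-1/2}\log N$ and let $\Phi$ be
the standard normal distribution function. By the Berry--Esseen theorem,
uniformly for $0<t\le t_N$,
\[
\PP[\zeta<-t]-\PP[\zeta>t]=
\Phi\big(N^{1/2}M(-t)/\sigma\big)-\Phi\big(-N^{1/2}M(t)/\sigma\big)+O(t_N).
\]
By (\ref{skew}), the difference of the two values of $\Phi$ is nonnegative, and it
is at least $C^{-1}N^{(1-\nu)/2}$ for $N^{-1/2}\le t\le2N^{-1/2}$. Integrate over
$t>0$, using Hoeffding's bound beyond $t_N$. This gives
$-\E\zeta\ge C^{-1}N^{-\nu/2}-O(t_N^2)$. Since $\nu<2$ and $\nu(1-c)<1$, the mean
of $n^{1/2}(\widetilde\beta_{n;1}-1)$ tends to $-\infty$, while its variance
$N\,\mathrm{Var}(\zeta)$ is bounded.

Finally, let $\widehat\zeta_k$ be the coordinates of $\mathbf H(\hb_n-\eb^0)$. By
Theorems \ref{Trate} and \ref{Tsp}, with probability tending to one, equation
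(\ref{kkt}) holds and $\|\widehat\es\|_\infty\le C$. Multiplying it by
$\mathbf H$ shows that the average of $g(\varepsilon_i-\widehat\zeta_k)$ over the
$N$ observations of row $k$ is at most $Cp/n$ in absolute value. The same average
vanishes at $\zeta_k$, and $h$ is bounded below on bounded sets. Therefore
$|\widehat\beta_{n;1}-\widetilde\beta_{n;1}|\le\max_k|\widehat\zeta_k-\zeta_k|
\le Cp/n=o(n^{-1/2})$, which completes the proof.
\end{proof}

\end{document}
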